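# Optimal Rates of Half-Space Projection Methods for Variational Inequalities with Several Scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly monotone Lipschitz variational inequalities with a convex, possibly nonsmooth constraint that has a Slater point and is accessed through values and subgradients. The problem has $p$ scales if its thickened critical cones agree, up to a factor $\kappa$, with concentric ellipsoids having $p$ axis lengths of fixed multiplicities. For such problems we give a method that stores $O(p)$ vectors and projects only onto pairs of half-spaces. It reaches accuracy $\varepsilon$ with $O(\kappa^{2p}\log^p(\kappa/\varepsilon))$ subgradients, independently of the dimension. The method needs $p$, $\kappa$ and bounds on the problem constants; it also needs the axis lengths, unless a doubling condition holds. For every fixed $p$, large $\kappa$ and small $\varepsilon$, we prove a matching lower bound for deterministic methods in high dimension. A nondegenerate linear matrix inequality has at most three scales, even without strict complementarity.

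**Keywords:** variational inequality, outer approximation, half-space projection, oracle complexity, multiscale problem

**AMS classification:** 65K15, 90C25, 90C33, 90C60

## 1 Introduction

An outer approximation projection method replaces the feasible set of a variational inequality by a larger set onto which it is easy to project. Fukushima [2] used a single subgradient half-space. His method accepts nonsmooth constraints, but its step lengths tend to zero; see also [3]. Lu and Singh [1] used the linearizations of all constraints, and obtained local linear convergence with a constant step length. They assumed finitely many smooth constraints and the linear independence constraint qualification (LICQ), but not strict complementarity.

A semidefinite or semi-infinite constraint generally has no finite linearization, and one is left with Fukushima's half-spaces. We ask how much of the fast convergence in [1] can be recovered from these. Some structure is needed: in general, the number of subgradients must grow either with the dimension or as a power of $1/\varepsilon$ [4]. For instance, the dimension-free rate of cutting-plane methods with a strongly convex objective in [5] is $O(1/k)$.

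Several structures are known to help in minimization. Subgradient steps converge linearly on sharp functions [6]. Davis and Jiang [7] proved a local dimension-free bound $O(\log^3(1/\varepsilon))$ for functions that are sharp across an active manifold and grow quadratically along it. A nearly linear rate for smooth functions with quartic growth appears in [8]. Bundle methods converge linearly on piecewise smooth functions with quadratic growth, with memory and rate depending on the number of pieces [9, 10]. The linear rate of the spectral bundle method in [11] requires strict complementarity.

The closest work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [12]. They minimize a sum of $p$ smooth, strongly convex functions acting on unknown orthogonal subspaces, at a cost containing $p$ logarithmic factors. They prove a nearly matching lower bound, and raise the question of going beyond non-interacting components.

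We show that neither smoothness nor separability is needed. It suffices that certain sublevel sets resemble, within a factor $\kappa$, concentric ellipsoids with $p$ axis lengths. The axes are unknown and may turn from one level to another. For strongly monotone Lipschitz variational inequalities with a Slater point and this geometry, the worst-case number of subgradients needed by deterministic methods in high dimension has order
$$\big(\kappa^2\log(1/\varepsilon)\big)^p .$$
Here $p$ is fixed, $\kappa$ is large and $\varepsilon\to0$. The method is given the problem constants, and also the axis lengths unless a doubling condition holds. Sharp problems have one scale, and the geometry in [7] corresponds to two. We know of no earlier dimension-free polylogarithmic bound for general nonsmooth problems with three or more.

The algorithm combines Haugazeau's projection onto two half-spaces [13], the ravine extrapolation of Gelfand and Tsetlin [14], and target levels as in [15]. Its recursion over scales follows the plan of [12]. The new step turns cuts that are deep at one scale into cuts that are deep at the next, at logarithmic cost. The lower bound uses the chain and rotation technique of [4, 16], with a new function built on a tree.

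Section 2 states the algorithm, and Section 3 proves its rate. Section 4 proves the lower bound, and Section 5 gives examples.

## 2 The Algorithm

Let $g:\mathbb R^n\to\mathbb R$ be convex, let $S:=\{x\mid g(x)\le0\}$, and let $F:\mathbb R^n\to\mathbb R^n$. Several constraints are handled by taking their maximum. We seek the solution $x^*$ of
$$0\in F(x)+N_S(x),\tag{1}$$
where $N_S$ is the normal cone. A *call* returns the value and one subgradient of $g$ at a point. Norms are Euclidean, $\mathbb B(x,R)$ is a closed ball, and arithmetic is exact.

**Assumption A.** We are given $M\ge2$ and a point $x_0$ with $\|x_0-x^*\|\le1$ and $g(x_0)\le-1/M$. The map $F$ is $M$-Lipschitz and $(1/M)$-strongly monotone, $\|F(x^*)\|\le M$, and $g$ is $M$-Lipschitz on $\mathbb B(x^*,1)$.

After a change of the unit of length, every strongly monotone Lipschitz problem with a Slater point satisfies this assumption for some $M$. Put
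$$e(x):=\langle F(x^*),x-x^*\rangle,\qquad \psi(x):=\max\{g(x),e(x)\}.$$
The function $\psi$ is convex, nonnegative, and zero at $x^*$. For $0<R\le1$ and $t\ge R^2$, define
$$C(R,t):=\{x\in\mathbb B(x^*,R)\mid\psi(x)\le t\}.$$
For smooth constraints, this is a truncated and thickened copy of the critical cone that governs the analysis in [1].

**Definition 2.1.** *An increasing family of convex sets $Z_t\subset\mathbb R^n$ has $p$ scales, with center $c$ and distortion $\kappa\ge1$, if*
$$c+E_t\subset Z_t\subset c+\kappa E_t\quad\text{for all }t.$$
*Here $E_t$ is an ellipsoid centered at the origin, with $n_j\ge1$ semi-axes of length $r_j(t)$ for $j=1,\dots,p$. The $n_j$ sum to $n$ and do not depend on $t$. The radii $0<r_1(t)\le\dots\le r_p(t)$ are nondecreasing in $t$.*

*Problem (1) has $p$ scales with distortion $\kappa$ if, for each $R\in(0,1]$, the family $C(R,t)$, $t\ge R^2$, does. We then write $r_j(R,t)$ for the radii.*

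The center may depend on $R$ and need not be $x^*$; this freedom accommodates the failure of strict complementarity. The algorithm never uses the center, the axes or the $n_j$. It does not use the radii either if, for a known $\gamma\ge1$, the following *doubling condition* holds:
$$\psi(x^*-2v)\le\gamma\big(\psi(x^*+v)+\|v\|^2\big)\qquad(\|v\|\le6).\tag{2}$$

We first describe a routine, Search, that looks for a point where a convex function $f$ is at most $\delta>0$. Its other inputs are $p,\kappa,\gamma$ and a starting point $u_0$. The *informed* version is also given radii $r_j(t)$, and uses $\gamma=1$. The *blind* version is not given radii. Put
$$\theta_j:=40^{1-j}/(2\gamma),\qquad K_j:=8\kappa/\theta_j.$$
Each procedure $\mathrm{Cut}_j$ returns a unit normal $a$, a depth $s>0$ and a level $t$.

**Procedure $\mathrm{Cut}_1(u)$.** Let $t:=f(u)$. If $t\le\delta$, stop the entire search with output $u$. Otherwise take $\xi\in\partial f(u)$ and return $(\xi/\|\xi\|,s,t)$. Here $s:=r_1(t)$ in the informed version, and $s:=t/(2\|\xi\|)$ in the blind version.

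**Procedure $\mathrm{Cut}_{j+1}(u)$.**

*Step 0.* Set $z:=u$, $\Sigma:=0$ and $(a,s,t):=\mathrm{Cut}_j(z)$.

*Step 1.* Begin a new *leg*: set $y:=z$, $s_y:=s$ and $b:=0$.

*Step 2.* Let $z^+$ be the projection of $y$ onto
$$\{v\mid\langle y-z,v-z\rangle\le0,\ \ \langle a,v-z\rangle\le-s/2\}.$$
Let $\lambda_1,\lambda_2\ge0$ be its multipliers, so that $y-z^+=\lambda_1(y-z)+\lambda_2a$. Set $b:=\lambda_1b+\lambda_2s/2$, $z:=z^+$ and $\rho:=\|y-z\|$. Compute $(a,s,t'):=\mathrm{Cut}_j(z)$, and set $t:=\min\{t,t'\}$.

*Step 3.* If $\rho\le K_js_y$ and $s\le s_y/2$, add $\rho^2+2b$ to $\Sigma$ and go to Step 1. If $\rho>K_j\max\{s_y,s\}$, go to Step 4. Otherwise go to Step 2.

*Step 4.* In the informed version, if $\rho\le r_{j+1}(t)$, replace $b$ by $\max\{b,\theta_jr_{j+1}(t)\rho/4\}$. In both versions, let $\sigma:=b/(2\rho)$ and extend the leg by setting, in this order,
$$z:=z-\sigma(y-z)/\rho,\qquad\rho:=\rho+\sigma,\qquad b:=\sigma\rho.$$
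Add $\rho^2+2b$ to $\Sigma$, and return
$$\left(\frac{u-z}{\|u-z\|},\ \ \frac{\|u-z\|^2+\Sigma}{2\|u-z\|},\ \ t\right).$$

**Search.** Starting from $u:=u_0$, repeatedly compute $(a,s,t):=\mathrm{Cut}_p(u)$ and set $u:=u-sa$.

The projection in Step 2 has a closed form, and each level of the recursion stores a fixed number of vectors.

The method for (1) is an inexact projection iteration with constant step length $\tau$. Its constants, which we have not optimized, are
$$\tau:=M^{-3},\quad q:=(1-M^{-4})^{1/2},\quad \bar q:=\tfrac{1+q}2,\quad\eta:=\tfrac{(1-q)^2}{40M},$$
$$C_0:=400M^3,\quad\nu:=\tfrac{\eta}{2C_0},\quad J:=\lceil2M^2C_0/\eta\rceil.$$

**Algorithm.**

*Step 0.* Set $k:=0$.

*Step 1.* Put $R:=\bar q^{\,k}$, $\delta:=\eta R^2$ and
$$\phi(u):=\langle F(x_k),u-x_k\rangle+\|u-x_k\|^2/(2\tau).$$

*Step 2.* For $\ell=-J\delta,(-J+1)\delta,\dots,J\delta$ in turn, run Search from $x_k$ on $f_\ell:=\max\{g,\phi-\ell\}$, with distortion $\kappa':=2C_0\kappa/\nu$. Give the informed version the radii $\nu r_j(R,\max\{t,R^2\})$, and the blind version the constant $\gamma':=7\gamma^2C_0/\eta$. Abandon a run if an operation is undefined, or if it exceeds the budget $N_k$ in Theorem 3.2.

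*Step 3.* Let $x_{k+1}$ be the output of the first successful run. Increase $k$ by one and go to Step 1.

We record the effect of one projection.

**Lemma 2.1.** *In Step 2 of $\mathrm{Cut}_{j+1}$, put $w:=y-z$ and $w^+:=y-z^+$. Then $\|w^+\|^2\ge\|w\|^2+s^2/4$, and for every point $c$,*
$$\langle w^+,z^+-c\rangle=\lambda_1\langle w,z-c\rangle+\lambda_2\big(\langle a,z-c\rangle-s/2\big).$$

*Proof.* The two constraints give $\langle w,z^+-z\rangle\le0$ and $\|z^+-z\|\ge s/2$, which imply the inequality. The identity follows from $w^+=\lambda_1w+\lambda_2a$ and complementary slackness. ∎

## 3 Convergence

We analyze Search under the following assumption.

**Assumption B.** For some convex set $X$, the sets $Z_t:=\{u\in X\mid f(u)\le t\}$, $t\ge\delta$, have $p$ scales with center $c$, distortion $\kappa$ and radii $r_j(t)$. Moreover, $X\supset\mathbb B(c,D)$, where $D:=\|u_0-c\|$. For the blind version, we also require $f(c)\le\delta/2$ and
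$$\langle\xi,u-c\rangle\le\gamma f(u)\quad\text{whenever }u\in X,\ f(u)>\delta,\ \xi\in\partial f(u).\tag{3}$$

Write $h_t(w):=\sup_{v\in Z_t}\langle w,v-c\rangle$. This function is nonnegative, sublinear in $w$, and nondecreasing in $t$. The first lemma says that a long segment whose ends are close to a thin sublevel set must point along the long axes.

**Lemma 3.1.** *Let $j<p$, $\delta\le t\le t'$ and $0<\rho:=\|y-z\|\le r_{j+1}(t)$. Suppose that $\operatorname{dist}(y,Z_{t'})$, $\operatorname{dist}(z,Z_{t'})$ and $\kappa r_j(t')$ are all at most $\rho/8$. Then $h_t(y-z)\ge r_{j+1}(t)\rho/2$.*

*Proof.* Let $U$ and $U'$ be the spans of the axes in groups $j+1,\dots,p$ of $E_t$ and $E_{t'}$, respectively. Let $P$ be the orthogonal projector onto $U'$. Every vector of $Z_{t'}-c$ is within $\kappa r_j(t')$ of $U'$. Hence $w:=y-z$ satisfies $\|w-Pw\|\le\rho/2$.

For a unit vector $v\in U$, we have $r_{j+1}(t)v\in Z_t-c\subset Z_{t'}-c$, so $\|v-Pv\|\le1/8$. Thus $P$ is injective on $U$. The two subspaces have equal dimension, so $P$ maps $U$ onto $U'$. Choose the unit vector $v\in U$ for which $Pv$ is a positive multiple of $Pw$. Then
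$$\langle v,w\rangle\ge\tfrac78\cdot\tfrac{\sqrt3}2\rho-\tfrac18\cdot\tfrac12\rho\ge\rho/2.$$
Since $c+r_{j+1}(t)v\in Z_t$, the claim follows. ∎

To treat both versions together, we attach a number $\bar s$ to each output $(a,s,t)$ computed at a point $u$. It is $\langle a,u-c\rangle$ in the informed version, and $s$ in the blind version.

**Lemma 3.2.** *Let Assumption B hold, and let $u\in\mathbb B(c,D)$ and $j\le p$. Then $\mathrm{Cut}_j(u)$ is well defined. It either stops the search successfully, or returns $(a,s,t)$ with $t>\delta$ and*

(i) $s\le\langle a,u-c\rangle$;

(ii) $\bar s\ge\theta_jh_t(a)$;

(iii) $s\ge\theta_jr_j(t)$;

(iv) $\operatorname{dist}(u,Z_t)\le\kappa s/\theta_j$.

*For $j<p$, the procedure $\mathrm{Cut}_{j+1}(u)$ invokes $\mathrm{Cut}_j$ at most $C\kappa^2\log(2+D/r_j(\delta))$ times, where $C$ depends only on $p$ and $\gamma$.*

*Proof.* Let $j=1$ and $t=f(u)>\delta$. Then $u\in Z_t$, and $\xi\ne0$ because $f(c)\le\delta$. The subgradient inequality gives
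$$\langle a,u-c\rangle\ge h_t(a)\ge r_1(t).$$
This settles the informed version. In the blind version, we also have $t/2\le\langle\xi,u-c\rangle\le\gamma t$, and (i)–(iv) follow.

Assume (i)–(iv) for $j$, and consider $\mathrm{Cut}_{j+1}(u)$.

*Invariants of a leg.* Put $w:=y-z$. Let $\bar b$ be $\langle w,z-c\rangle$ in the informed version, and $b$ in the blind version. Before Step 4 we always have
$$0\le b\le\langle w,z-c\rangle,\qquad\bar b\ge\tfrac12\theta_jh_t(w).\tag{4}$$
Both statements hold when a leg begins. The first, together with (i), shows that the set in Step 2 contains $c$. Lemma 2.1 and (i) show that Step 2 preserves the first statement, and that the new $\bar b$ is at least $\lambda_1\bar b+\lambda_2\bar s/2$. The second statement is therefore preserved by (ii) and the sublinearity and monotonicity of $h_t$. Also,
$$\|y-c\|^2-\|z-c\|^2=\rho^2+2\langle w,z-c\rangle.\tag{5}$$
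Hence $\rho\le D$, and every invocation of $\mathrm{Cut}_j$ takes place in $\mathbb B(c,D)$.

*Counting.* By (i) and (iii), all depths lie in $[\theta_jr_j(\delta),D]$. Each new leg at least halves $s_y$, so there are at most $1+\log_2(D/(\theta_jr_j(\delta)))$ legs.

A projection that starts with $\rho\le K_js_y$ has $s>s_y/2$. By Lemma 2.1, a leg contains at most $16K_j^2+1$ such projections. Once $\rho>K_js_y$, the current leg is the last. Each further projection then has $s\ge\rho/K_j$, and multiplies $\rho^2$ by at least $1+1/(4K_j^2)$. As $\rho\le D$, the stated count follows.

*The extension.* Suppose Step 4 is reached with $\rho\le r_{j+1}(t)$. Let $t'$ be the larger of the levels returned at $y$ and $z$. By (iii), (iv) and $\rho>K_j\max\{s_y,s\}$, Lemma 3.1 applies. With (4), it gives
$$\bar b\ge\theta_jr_{j+1}(t)\rho/4.$$
Thus the possible increase of $b$ preserves (4), and in both versions $\sigma\ge\theta_jr_{j+1}(t)/8$. Whether or not $\rho\le r_{j+1}(t)$, the extended leg therefore has length at least $\theta_jr_{j+1}(t)/8$.

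The extension keeps the direction of $w$. It lowers each of $b/\rho$, $\bar b/\rho$ and $\langle w,z-c\rangle/\rho$ by $\sigma$, which is at most half of each. So (4) still holds, with $\frac14$ in place of $\frac12$.

*The output.* Let $w_i,z_i,b_i,\bar b_i$ be the final values on leg $i$, and put $v:=u-z=\sum_iw_i$. Let $(a',s',t)$ be the output. Summing (5) over the legs gives $\|z-c\|<\|u-c\|$, so $v\ne0$. It also gives
$$2\langle v,u-c\rangle=\|v\|^2+\sum_i\big(\|w_i\|^2+2\langle w_i,z_i-c\rangle\big).$$
By definition,
$$2\|v\|s'=\|v\|^2+\sum_i\big(\|w_i\|^2+2b_i\big).$$
Comparing the two identities proves (i). In either version,
$$\|v\|\bar s'\ge\sum_i\bar b_i\ge\tfrac14\theta_jh_t(v),$$
which proves (ii). Next, $s'\ge\sqrt\Sigma\ge\max_i\|w_i\|$, so the length of the last leg gives (iii).

For (iv), note that every depth $s$ returned by $\mathrm{Cut}_j$ is at most $2s'$. For the last one this follows from Step 3, and for the others from Lemma 2.1. Every leg but the last has length at most $K_js_y$, and the values $s_y$ at least halve. Hence $\sum_i\|w_i\|\le(4K_j+1)s'$. Applying (iv) at the point where the lowest level $t$ was returned, we obtain
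$$\operatorname{dist}(u,Z_t)\le(4K_j+1)s'+2\kappa s'/\theta_j\le\kappa s'/\theta_{j+1}.\qquad∎$$

**Theorem 3.1.** *Under Assumption B, Search finds a point with $f\le\delta$ after at most*
$$C\kappa^{2p}\,\log\Big(2+\frac D{\kappa r_p(\delta)}\Big)\prod_{j<p}\log\Big(2+\frac D{r_j(\delta)}\Big)$$
*evaluations of $f$ and a subgradient. The constant $C$ depends only on $p$ and $\gamma$.*

*Proof.* By (i), each step $u:=u-sa$ reduces $\|u-c\|^2$ by at least $s^2$. By (iii) and (iv),
$$s\ge\theta_pr_p(\delta),\qquad\|u-c\|\le\kappa r_p(t)+\kappa s/\theta_p\le2\kappa s/\theta_p.$$
The second inequality shows that $\|u-c\|\le\kappa r_p(\delta)$ after $O(\kappa^2\log(2+D/(\kappa r_p(\delta))))$ steps. The first allows at most $\kappa^2/\theta_p^2$ further steps. Multiply by the counts in Lemma 3.2. ∎

We can now prove the rate for (1).

**Theorem 3.2.** *Let Assumption A hold, and let (1) have $p$ scales with distortion $\kappa$. Suppose that $p$ and $\kappa$ are known, and that either the radii are known or (2) holds with a known $\gamma$. There is a constant $C$, depending only on $M$, $p$ and $\gamma$, such that the algorithm with budgets*
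$$N_k:=C\kappa^{2p}\log^{p-1}(2\kappa/\bar q^{\,k})$$
*is well defined and satisfies $\|x_k-x^*\|\le\bar q^{\,k}$ for all $k$.*

*Consequently, it reaches any accuracy $\varepsilon\le1/2$ with $O(\log(1/\varepsilon))$ evaluations of $F$ and $O(\kappa^{2p}\log^p(\kappa/\varepsilon))$ calls, while storing $O(p)$ vectors. None of the implied constants depends on $n$.*

*Proof.* We show by induction that $x:=x_k$ and $R:=\bar q^{\,k}$ satisfy
$$\|x-x^*\|\le R,\qquad\psi(x)\le C_0R^2.\tag{6}$$
This holds for $k=0$. Let $\bar u$ minimize $\phi$ over $S$, with value $\phi^*$. It is the projection of $x-\tau F(x)$ onto $S$. Since $I-\tau F$ is a $q$-contraction, $\|\bar u-x^*\|\le qR$.

*The right level is tried.* For $u\in\mathbb B(x^*,7R)$,
$$|\phi(u)-e(u)+e(x)|\le(8M+32M^3)R^2\le C_0R^2/10.$$
As $e(\bar u)\ge0$ and $\phi^*\le\phi(x^*)$, we get $|\phi^*+e(x)|\le C_0R^2/10$. Therefore
$$|\phi(u)-\phi^*-e(u)|\le C_0R^2/5\quad\text{on }\mathbb B(x^*,7R).\tag{7}$$
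The point $x^*$ minimizes $e$ over $S$, so $e+\lambda^*g\ge0$ for a multiplier $\lambda^*\ge0$. Evaluation at $x_0$ gives $\lambda^*\le M^2$. Then (6) yields $|e(x)|\le M^2C_0R^2$, and hence $|\phi^*|\le J\delta$.

One of the listed levels thus satisfies $\phi^*\le\ell<\phi^*+\delta$. For $f:=f_\ell$ we have
$$f(\bar u)\le0,\qquad|f-\psi|\le C_0R^2/4\quad\text{on }\mathbb B(x^*,7R).\tag{8}$$

*Assumption B holds at this level.* Take $X:=\mathbb B(x^*,3R)$. Let $c$ be the center of the family $C(R,\cdot)$, and put $c':=\bar u+\nu(c-\bar u)$. Then $\|c'-x^*\|\le R$ and $D:=\|x-c'\|\le2R$, so $X\supset\mathbb B(c',D)$.

Fix $t\ge\delta$. Put $\hat t:=\max\{t,R^2\}\le t/\eta$, and let $E$ be the ellipsoid of $C(R,\hat t)$. By (8), $f\le C_0\hat t$ on $c+E$. Convexity then gives $f\le t/2$ on $c'+\nu E\subset X$. In particular, $f(c')\le\delta/2$.

Conversely, if $u\in Z_t$, then $\psi(u)\le C_0\hat t$ by (8). Hence
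$$x^*+(u-x^*)/C_0\in C(R,\hat t)\subset c+\kappa E.$$
This also applies to $u=c'$. Subtracting, we find
$$c'+\nu E\subset Z_t\subset c'+2C_0\kappa E=c'+\kappa'\nu E.$$

For the blind version, let $u\in X$ and $t=f(u)>\delta$. At both $v=u-x^*$ and $v=c'-x^*$, we have $\psi(x^*+v)+\|v\|^2\le2C_0\hat t$. Using (2) twice for the first vector and once for the second gives
$$\psi(x^*+4(u-x^*))\le10\gamma^2C_0\hat t,\qquad\psi(x^*-2(c'-x^*))\le2\gamma C_0\hat t.$$
The midpoint of these two arguments is $2u-c'\in\mathbb B(x^*,7R)$. By convexity and (8), every $\xi\in\partial f(u)$ satisfies
$$\langle\xi,u-c'\rangle\le f(2u-c')\le7\gamma^2C_0\hat t\le\gamma't.$$

*The budget suffices.* By (6), the subtraction argument also applies to $u=x$ with $\hat t=R^2$. So $D\le\kappa'\nu r_p(R,R^2)$, and the first logarithm in Theorem 3.1 is at most $\log3$. The set $C(R,R^2)$ contains $\mathbb B(x^*,R^2/M)$, so $\kappa r_1(R,R^2)\ge R^2/M$. Each remaining logarithm is therefore $O(\log(2\kappa/R))$, and the run at level $\ell$ succeeds within its budget.

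*The induction step.* The first successful run has a level no larger than $\ell$. Its output $u$ satisfies $g(u)\le\delta$ and $\phi(u)\le\phi^*+2\delta$. The multiplier $\lambda$ for minimizing $\phi$ over $S$ satisfies $\lambda\le M(\phi(x_0)-\phi^*)\le4M^4$. Strong convexity of $\phi+\lambda g$ gives
$$\|u-\bar u\|^2\le2\tau(2+\lambda)\delta\le10M\delta=(1-q)^2R^2/4.$$
Thus $\|u-x^*\|\le\bar qR$. Finally, (7) gives $\psi(u)\le C_0R^2/4\le C_0(\bar qR)^2$. This is (6) for $k+1$. Each iteration makes at most $2J+1$ runs, and summing the budgets completes the proof. ∎

## 4 Optimality of the Rate

We first give a convenient way to verify Definition 2.1.

**Lemma 4.1.** *Let $L=(L_1,\dots,L_p)$ be a linear bijection from $\mathbb R^n$ onto a product of Euclidean spaces, with $\|L\|,\|L^{-1}\|\le\chi$. There is an orthogonal decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_p$ with the following property. For all $0<r_1\le\dots\le r_p$, the norms*
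$$\max_j\|L_jv\|/r_j\qquad\text{and}\qquad\Big(\sum_j\|v_j\|^2/r_j^2\Big)^{1/2}$$
*agree within a factor $p\chi$, where $v_j$ is the component of $v$ in $V_j$.*

*Proof.* Let $V_1\oplus\dots\oplus V_j$ be the orthogonal complement of the kernel of $L_{\le j}:=(L_1,\dots,L_j)$. Then $v_1+\dots+v_j$ is the shortest vector with the same image as $v$ under $L_{\le j}$. Its norm is therefore within a factor $\chi$ of $\|L_{\le j}v\|$. Divide by $r_j$ and use the ordering of the radii. ∎

We now construct the hard function. Fix exponents $1=\alpha_1>\dots>\alpha_p>1/2$. Let $\varphi_j(s):=s^{1/\alpha_j}$ on $[0,1]$, continued by its tangent line for $s>1$. Its inverse $\rho_j(t)$ equals $t^{\alpha_j}$ for $t\le1$, and lies in $[t/2,t]$ for $t\ge1$. In particular, $\rho_i\le2\rho_j$ when $i\le j$.

Choose $A\ge2$ such that $A(2-1/\alpha_p)\ge2$ and $A(\alpha_{j-1}-\alpha_j)\ge5$ for $2\le j\le p$. Let $d$ be a positive integer, and let the integer $H$ be sufficiently large in terms of $d$ and $p$. Put
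$$B:=dH,\qquad m_i:=2^{-\lceil i/d\rceil}\quad(1\le i\le B),\qquad\mu_j:=2^{-A^jH}.$$

Take a rooted tree in which every internal node $v$ has children $v1,\dots,vB$. The root has height $p+1$, and the leaves have height $1$. Number the nodes in depth-first preorder, with rank $0$ for the root and ranks $1,\dots,N$ for the others. Thus $N\le pB^p$. The children $vi$ of one node that share a value of $\lceil i/d\rceil$ form a *block*.

Index the standard basis $\mathbf e_v$ of $\mathbb R^N$ by the non-root nodes. For $v$ of height $j$, put
$$w_v:=\mathbf e_v+\mu_j\sum_im_i\mathbf e_{vi},$$
omitting the sum for a leaf. Put $c:=\mu_{p+1}\sum_im_i\mathbf e_i$, summing over the children of the root. For $u\in\mathbb R^N$, define $y:=u-c$, $\xi_v:=\langle w_v,y\rangle$ and
$$\pi_v:=|\xi_v|+\frac1{2\sqrt d}\Big(\sum_{v'}\xi_{v'}^2\Big)^{1/2},$$
where $v'$ runs over all earlier blocks of the same height as $v$. The hard function is
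$$f(u):=\max_v\ \varphi_{\operatorname{height}(v)}(\omega_v\pi_v),\qquad\omega_v:=1-\frac{\operatorname{rank}(v)}{2N}.$$

Write $y_{(j)}$ and $\xi_{(j)}$ for the subvectors at height $j$, with $y_{(0)}:=0$. Then
$$\|\xi_{(j)}-y_{(j)}\|\le\mu_j\sqrt d\,\|y_{(j-1)}\|\le\tfrac14\|y_{(j-1)}\|.\tag{9}$$
Consequently, $f$ is convex and $4$-Lipschitz. If $v$ maximizes $|\xi_v|$ within its block, then
$$\frac1{2\sqrt d}\Big(\sum_{v'}\xi_{v'}^2\Big)^{1/2}\le\pi_v-\tfrac12|\xi_v|,\tag{10}$$
where the sum now includes the block of $v$.

If $f(u)\le t$, applying (10) to the last block gives $\|\xi_{(j)}\|\le4\sqrt d\,\rho_j(t)$. Induction with (9) proves the first implication below. The second follows from (9) and $\pi_v\le2\|\xi_{(j)}\|$:
$$\begin{aligned}f(u)\le t\ &\Longrightarrow\ \|y_{(j)}\|\le8\sqrt d\,\rho_j(t)\ \text{ for all }j,\\ \|y_{(j)}\|\le\rho_j(t)/3\ \text{ for all }j\ &\Longrightarrow\ f(u)\le t.\end{aligned}\tag{11}$$

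Let $W_k$ be the span of the $w_v$ of rank at most $k$, with $W_0:=\{0\}$. These vectors are linearly independent. The next lemma shows that subgradients reveal them one at a time.

**Lemma 4.2.** *If $u\in W_k$ and $f(u)>0$, then $\partial f(u)\subset W_{k+1}$.*

*Proof.* The function $\pi_v$ involves only $v$ and earlier nodes. It therefore suffices to show that every node attaining the maximum in $f(u)$ has rank at most $k+1$.

Put $t:=f(u)$ and $\rho_j:=\rho_j(t)$. Write $u=\sum_v\lambda_vw_v$, with $\lambda_v=0$ beyond rank $k$, and assign $\lambda=-1$ to the root. For every node $vi$ of height $j$,
$$y_{vi}=\lambda_{vi}+\mu_{j+1}m_i\lambda_v.\tag{12}$$
Suppose the maximum is attained at $z=vi$, of height $j$ and rank at least $k+2$. The coefficients of $z$ and its descendants vanish, so $\xi_z=\mu_{j+1}m_i\lambda_v$.

Put $\Delta:=\rho_j/(2N)$. The weights $\omega$ force $\pi_z\ge\pi_{z'}+\Delta$ for every earlier node $z'$ of height $j$. If a block of height $j$ immediately precedes that of $z$, then (10) gives
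$$|\xi_z|\ge\Delta+\tfrac12|\xi_{z'}|\quad\text{for all }z'\text{ in that block}.\tag{13}$$
If there is none, then $|\xi_z|=\pi_z\ge\Delta$. In either case $\lambda_v\ne0$. Hence $v$ has rank at most $k$, which forces $i\ge2$.

Let $z^-:=v(i-1)$. If $z^-$ and $z$ share a block, then $m_{i-1}=m_i$ and $|\xi_z|-|\xi_{z^-}|\ge\Delta$. Otherwise $m_{i-1}=2m_i$, and (13) applies. Both cases give
$$|\xi_{z^-}-\mu_{j+1}m_{i-1}\lambda_v|\ge\Delta.$$
For large $H$, (9) and (11) give $|\xi_{z^-}-y_{z^-}|\le16d\mu_j\rho_j\le\Delta/2$. By (12), we conclude that $|\lambda_{z^-}|\ge\Delta/2$.

Follow last children from $z_j:=z^-$ down to a leaf $z_1$. This leaf immediately precedes $z$, so $\lambda_{z_1}=0$. In particular, $j\ge2$. Equations (11) and (12) give
$$|\lambda_{z_l}|\le2^H\mu_l^{-1}\big(16\sqrt d\,\rho_{j-1}+|\lambda_{z_{l-1}}|\big),\qquad2\le l\le j.$$
For large $H$, it follows that
$$\frac{\rho_j}{\rho_{j-1}}\le64pN\sqrt d\,\prod_{l=2}^j\frac{2^H}{\mu_l}\le2^{3A^jH}.\tag{14}$$

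On the other hand, applying (11) and (12) from the root downward gives $|\lambda_v|\le9p\sqrt d\max\{1,t\}$. Since $\Delta\le|\xi_z|\le\mu_{j+1}|\lambda_v|$, we obtain, for large $H$,
$$\rho_j\le2^H\mu_{j+1}\max\{1,t\}.$$
This excludes $t\ge1$, and so $t\le\rho_j\le2^{-(A^{j+1}-1)H}$. Therefore
$$\rho_j/\rho_{j-1}=t^{-(\alpha_{j-1}-\alpha_j)}\ge t^{-5/A}>2^{3A^jH},$$
which contradicts (14). ∎

**Theorem 4.1.** *Fix $p\ge1$ and $1=\alpha_1>\dots>\alpha_p>1/2$. There are positive constants $\kappa_0,\theta,c_0$, depending only on these data, such that the following holds. For each $\kappa\ge\kappa_0$ and each sufficiently small $\varepsilon$, there is a dimension $n$ in which every deterministic method needs at least*
$$c_0\big(\kappa^2\log(1/\varepsilon)\big)^p$$
*calls, in the worst case, to find a point within $\varepsilon$ of $x^*$.*

*This is true already for problems with $F(x)=x+\mathbf e_n$ that satisfy Assumption A with $M=6$, satisfy (2) with an absolute constant, and have $p$ scales with distortion $\kappa$ and radii $\theta\min\{R,t^{\alpha_j}\}$. The method may use unlimited memory.*

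*Proof.* Let $k^*+1$ be the rank of the last child of the root. Then $k^*\ge B^p/2$. Put
$$\varepsilon_H:=2^{-H}\mu_{p+1},\qquad t_0:=(\varepsilon_H/2)^{1/\alpha_p}.$$
For $u\in W_{k^*}$, equation (12) shows that both $y$ and $\xi$ equal $-\varepsilon_H$ at that child. Hence
$$\|u-c\|\ge\varepsilon_H,\qquad f(u)\ge t_0\qquad(u\in W_{k^*}).\tag{15}$$

*Placing the solution.* By (11) and concavity of $\rho_p$,
$$|\langle c,y\rangle|\le8d\mu_{p+1}\rho_p(f(u))\le4d\mu_{p+1}\varepsilon_H\Big(1+\frac{f(u)}{t_0}\Big)\le\frac{t_0+f(u)}9.$$
The last inequality holds for large $H$ because $A(2-1/\alpha_p)\ge2$. Define
$$\tilde f(u):=\max\{f(u)-t_0/9,\ \ f(u)/2-\langle c,y\rangle\}.$$
Then
$$\tfrac12f(u)\le\tilde f(u)+\langle c,y\rangle\le\tfrac{10}9f(u).\tag{16}$$
Where $f\ge t_0$, only the first term in $\tilde f$ is active. By (15), Lemma 4.2 therefore applies to $\tilde f$ for $k\le k^*$.

Let $Q:\mathbb R^N\to\mathbb R^{2N}$ be a linear isometry. For $x=(u,\zeta)\in\mathbb R^{2N+1}$, put $u^\perp:=u-QQ^Tu$ and $y:=Q^Tu-c$, and define
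$$g(x):=\tilde f(Q^Tu)+\|u^\perp\|-\zeta,\qquad F(x):=(u,\zeta+1).$$
At $x^*:=(Qc,0)$ we have $g(x^*)=0$. Also $e(x)=\zeta+\langle c,y\rangle$, so (16) gives $g+e\ge0$. Thus $x^*$ solves (1). Assumption A holds with $M=6$ and $x_0=(0,1/2)$.

*The scales.* By (16), $\psi(x)$ agrees with $f(Q^Tu)+\|u^\perp\|+|e(x)|$ up to absolute factors. Since $\varphi_j(2s)\le4\varphi_j(s)$, this proves (2).

Take $L_1(x-x^*):=(y_{(1)},u^\perp,e(x))$ and $L_j(x-x^*):=y_{(j)}$ for $j>1$. These maps satisfy Lemma 4.1 with $\chi=2$. By (11), the set $C(R,t)-x^*$ contains a box
$$\{v\mid\|L_jv\|\le\theta'\min\{R,t^{\alpha_j}\}\text{ for all }j\}$$
and lies in $C'\sqrt d$ times that box, where $\theta'$ and $C'$ depend only on $p$. Lemma 4.1 gives the stated radii and a distortion $C''\sqrt d$, with $C''$ depending only on $p$. Choose $d:=\lfloor(\kappa/C'')^2\rfloor$.

*Choosing $Q$.* Let $b_1,\dots,b_N$ be orthonormal, with $W_k=\operatorname{span}\{b_1,\dots,b_k\}$. When the method makes its $k$th call, at $(u_k,\zeta_k)$, choose $Qb_k$ to be a unit vector orthogonal to $u_1,\dots,u_k$ and to the earlier $Qb_i$. Treat the output as one more call. Then choose the remaining $Qb_i$ orthonormal and orthogonal to all these vectors. Dimension $2N$ suffices.

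With these choices, $Q^Tu_k\in W_{k-1}$. By Lemma 4.2, the value and a subgradient of $g$ at the $k$th point are determined by $Qb_1,\dots,Qb_k$. All answers are thus consistent with the final $Q$. If the method makes at most $k^*$ calls, then (15) puts its output at distance at least $\varepsilon_H$ from $x^*$.

Take the largest $H$ with $\varepsilon_H>\varepsilon$. Then $H$ has order $\log(1/\varepsilon)$, and $k^*\ge(dH)^p/2$ gives the result. ∎

## 5 Examples

We keep Assumption A, and write $v:=x-x^*$ and $s:=\min\{t,R\}$. Groups of axes with dimension zero are omitted.

Two observations shorten the verifications. First, it suffices to treat $R\le R_0$ for some $R_0>0$. For larger $R$, the set $C(R,t)$ lies between $\mathbb B(x^*,R_0^2/M)$ and $\mathbb B(x^*,1)$. Second, for the inner inclusion it suffices to show $\|v\|=O(R)$ and $\psi(x)=O(t)$. A fixed contraction toward $x^*$ then maps such points into $C(R,t)$.

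**Example 5.1** (Smooth constraints). Let $g$ be the maximum of finitely many convex $C^2$ functions $g_i$, as in [1]. Let $K$ be the critical cone, defined by $\langle F(x^*),v\rangle\le0$ and $\langle\nabla g_i(x^*),v\rangle\le0$ for the active $i$. Put $V_2:=\operatorname{span}K$ and $V_1:=V_2^\perp$.

Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. Hence $\|v_1\|=O(s)$ on $C(R,t)$. Conversely, take $v^0$ in the relative interior of $K$. If $\|v_2-Rv^0\|$ is at most a small multiple of $R$ and $\|v_1\|\le s$, then Taylor's formula gives $\psi=O(t)$.

There are thus at most two scales, with radii proportional to $s$ and $R$. Neither LICQ nor strict complementarity is needed.

**Example 5.2** (Semidefinite and second-order cone constraints). Let $G$ be an affine map into the symmetric matrices, with linear part $G'$, and let $g(x):=-\lambda_{\min}(G(x))$. A call requires one extreme eigenpair.

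By Slater's condition, there is a multiplier $\Omega\succeq0$ with $\Omega G(x^*)=0$ and $e(x)=\langle\Omega,G'v\rangle$. In a suitable basis,
$$G(x^*)=\operatorname{diag}(\Lambda,0,0),\qquad\Omega=\operatorname{diag}(0,0,\Gamma),\qquad\Lambda,\Gamma\succ0.$$
The middle block is present exactly when this pair fails strict complementarity. Denote the compression of $G'v$ to the last two blocks by
$$Y(v)=\begin{pmatrix}Y_{11}&Y_{12}\\Y_{12}^T&Y_{22}\end{pmatrix}.$$
Assume *nondegeneracy*, the analogue of LICQ: the map $v\mapsto Y(v)$ is onto.

On $C(R,t)$ we have $Y+tI\succeq0$, $\langle\Gamma,Y_{22}\rangle\le t$ and $\|Y\|=O(R)$. Hence
$$\|Y_{22}\|=O(s),\qquad\|Y_{12}\|=O(\sqrt{Rs}).$$
Conversely, suppose that $\|v\|=O(R)$, $\|Y_{11}-RI\|\le R/2$, $\|Y_{12}\|\le\sqrt{Rs}$ and $\|Y_{22}\|\le s$. A Schur complement gives $Y\succeq-3sI$. Eliminating the block near $\Lambda$ costs only $O(R^2)$, so $\psi=O(t)$.

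Apply Lemma 4.1 with $L_1=Y_{22}$, $L_2=Y_{12}$, and $L_3$ consisting of $Y_{11}$ and the projection onto $\ker Y$. There are at most three scales, with radii proportional to
$$s,\qquad\sqrt{Rs},\qquad R.$$
Theorem 3.2 therefore solves (1) with $O(\log^3(1/\varepsilon))$ extreme eigenpairs and a fixed number of stored vectors, without strict complementarity. The distortion depends on $M$, the corank of $G(x^*)$, and the norms of $G'$, $\Lambda^{-1}$, $\Gamma^{\pm1}$ and a right inverse of $Y$. It does not otherwise depend on $n$ or on the order of the matrices.

The same radii arise for $g=\|(z_1,z')\|-z_0$, where $v\mapsto(z_0,z_1,z')$ is linear and onto, $z_0,z_1$ are scalars, and $e$ is a positive multiple of $z_0-z_1$. This is a second-order cone at its apex, with a multiplier on the boundary. Indeed, $g\le t$ is equivalent to
$$\|z'\|^2\le(z_0+z_1+t)(z_0-z_1+t),$$
with both factors nonnegative. The argument above applies with $Y_{11}=z_0+z_1$, $Y_{22}=z_0-z_1$ and $Y_{12}=z'$. Its constants do not depend on the dimension of $z'$.

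**Example 5.3** (Several growth orders). Suppose that, for some orthogonal decomposition and exponents $1\ge\alpha_1>\dots>\alpha_p\ge1/2$, the quantities
$$\psi(x^*+v)+\|v\|^2\qquad\text{and}\qquad\sum_j\|v_j\|^{1/\alpha_j}$$
agree up to constant factors for $\|v\|\le12$. Comparing sublevel sets gives $p$ scales, with radii proportional to $\min\{R,t^{\alpha_j}\}$. Condition (2) also holds, since replacing $v$ by $-2v$ multiplies the sum by at most four. The blind algorithm thus needs $O(\log^p(1/\varepsilon))$ calls, without knowing the subspaces or the exponents.

## 6 Conclusions

For strongly monotone Lipschitz variational inequalities with a Slater point and $p$ scales, half-space projections with $O(p)$ stored vectors give an error $\exp(-\Omega(N^{1/p}))$ after $N$ calls. In high dimension, no deterministic method improves this exponent, or the factor $\kappa^{2p}$, over the whole class. The outer iteration keeps the constant step length and linear rate of [1]; the scales determine the cost of each projection.

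The lower bound uses a dimension that grows with the accuracy, and it does not show that three logarithms are necessary for semidefinite constraints in particular. We also leave open whether the common center in Definition 2.1 can be dispensed with, and whether the radii can be learned when (2) fails.
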